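# A Sharp Read-Noise Threshold for Training With the Taylor-Expanded Poisson–Gaussian Risk Estimator, and Optimal Local Corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Poisson–Gaussian unbiased risk estimator (PG-URE) is usually evaluated through a Taylor expansion, which now also serves as a training loss. We determine what this loss learns when its expectation is minimized over all smooth denoisers, with known noise parameters. Let $s$ be the read noise in photons. For every distribution of bounded images, the excess mean squared error (MSE) is at least the squared mean photon count times a positive function of $s$. At fixed read noise, bright images therefore come out worse than the noisy input. When the peak count $\lambda$ grows and the mean count is comparable to it, the excess is negligible relative to the noise variance exactly when $4\pi^2s^2-\log\lambda\to+\infty$, whatever the fixed degree of the expansion. We then give an explicit loss that uses only first derivatives and whose excess, at fixed $s$, is bounded over all intensities. Finally, for fixed $s$ and counts in $[\lambda,2\lambda]$, we show that the minimax excess of losses whose cross term is a linear differential expression of order $j$ is asymptotic to $C_j(s)\lambda^{1-j}$, with an explicit constant. All bounds are uniform in the number of pixels.**

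***Index Terms*—Denoising, PG-URE, mixed Poisson–Gaussian noise, self-supervised learning, read noise, minimax risk.**

## I. INTRODUCTION

### A. Risk Estimation Background

Stein's unbiased risk estimator [2] measures the MSE of a denoiser under Gaussian noise without access to the clean image. It involves only the denoiser and its first derivatives at the observed image, so it can be evaluated with small random perturbations [3].

Le Montagner, Angelini and Olivo-Marin [1], extending [4], derived the corresponding estimator for mixed Poisson–Gaussian noise. Its exact form [1, Eq. (8)] requires removing one photon from each pixel in turn. To avoid this cost, they replace the shift by a first-order Taylor expansion [1, Eq. (9)]. They warn that the two expressions may differ at large gain, and find the difference harmless when tuning one parameter of several classical algorithms.

### B. The Taylor Expansion as a Training Loss

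The expanded formula and its simplifications have since been used to train neural networks [5]–[7]. This is a more demanding use, because an optimizer that searches a large class of denoisers can exploit any bias in the loss. We therefore ask: *which denoiser does the expanded PG-URE learn, and is the Taylor expansion the best way to replace the shift by derivatives?*

The usual justification for such formulas is that the noise is nearly Gaussian [8]. In agreement with this view, experiments with pure Poisson noise show a deterioration at low counts [9]. Thinning methods [9], [10] avoid the expansion for pure Poisson noise, and estimate the risk at a reduced exposure. The work closest to ours is [6], where the expanded loss is integrated by parts to express its minimizer through the density of the data. This duality between risk estimators and Tweedie-type formulas also appears in [11] and [12]. We know of no earlier bound on the error of that minimizer, and of no optimality result among derivative-based formulas for mixed noise.

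We find that high counts do not make the expansion safe. At low read noise, the density of a pixel has a peak at each integer photon count. These peaks are well known in sensor calibration [13], and their exponential damping is classical in quantization theory [14]. A shift by one photon maps each peak to the next, whereas a derivative responds to their slopes.

### C. Paper Outline

Sec. II defines local risk estimators and identifies the denoiser that each one learns. Sec. III computes the excess MSE caused by the Taylor expansion and derives the threshold. Sec. IV gives a corrected estimator and the asymptotic minimax excess at every order. The longer proofs are in the appendices.

We study expected losses with exact derivatives. Errors due to finite training sets or finite probing amplitudes are not considered.

| Notation | Definition |
|---|---|
| $N$ | Number of pixels. |
| $s=\sigma/\zeta$ | Read noise in photons; always positive. |
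| $\varphi$ | Density of $\mathcal N(0,s^2)$. |
| $P_x(n)$ | Poisson probability $e^{-x}x^n/n!$. |
| $p_x(y)$ | Density $\sum_{n\ge0}P_x(n)\varphi(y-n)$ of one noisy pixel. |
| $\pi_{x,y}(n)$ | Law $P_x(n)\varphi(y-n)/p_x(y)$ of the count given $x$ and $y$. |
| $\mathbb E_x$, $\mathbb E_{x,y}$ | Expectation given $x$, and given $x$ and $y$. |
| $\vartheta(y)$ | Wrapped Gaussian density $\sum_{n\in\mathbb Z}\varphi(y-n)$. |

Fig. 1. Main notations. Bold letters denote images.

## II. LOCAL RISK ESTIMATORS

### A. Noise Model

The model of [1] has a gain $\zeta$ and a Gaussian standard deviation $\sigma$. After dividing all intensities by $\zeta$, it reads

$$\boldsymbol y=\boldsymbol z+\boldsymbol b,\qquad \boldsymbol z\sim\mathcal P(\boldsymbol x),\qquad \boldsymbol b\sim\mathcal N(0,s^2\,\mathrm{Id}),\tag{1}$$

with $\boldsymbol b$ independent of $(\boldsymbol x,\boldsymbol z)$. Squared errors in the original units are recovered by multiplying by $\zeta^2$.

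The clean image $\boldsymbol x$ follows a *prior*, meaning any compactly supported distribution on $[0,\infty)^N$. Its pixels may be dependent. We write

$$\mu=\frac1N\sum_k\mathbb E\{x_k\},\qquad \Lambda^2=\frac1N\sum_k\mathbb E\{x_k^2\}.$$

The MSE of a denoiser $\boldsymbol f$ is $N^{-1}\mathbb E\|\boldsymbol f(\boldsymbol y)-\boldsymbol x\|^2$. For the unprocessed image, it equals $\mu+s^2$.

Differentiating $p_x$ gives

$$y\,p_x(y)+s^2p_x'(y)=p_x(y)\,\mathbb E_{x,y}\{z\}=x\,p_x(y-1).\tag{2}$$

### B. What a Local Estimator Learns

A *local estimator of order $j$* is an expression

$$L(\boldsymbol f)=\frac1N\sum_k\Big(f_k(\boldsymbol y)^2-2\sum_{|\alpha|\le j}a_{k,\alpha}(\boldsymbol y)\,\partial^\alpha f_k(\boldsymbol y)+y_k^2-y_k-s^2\Big),\tag{3}$$

where the coefficients $a_{k,\alpha}$ are smooth and depend on neither $\boldsymbol f$ nor $\boldsymbol x$. The inner sum, called the *cross term*, stands in for $x_kf_k$. The estimator is *pixelwise* if it differentiates $f_k$ only along $y_k$, with coefficients that are the same functions of $y_k$ for every $k$.

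With $p_{\boldsymbol x}(\boldsymbol y)=\prod_kp_{x_k}(y_k)$, define the *label* and the *residual* by

$$\psi_k(\boldsymbol x,\boldsymbol y)=\frac1{p_{\boldsymbol x}}\sum_\alpha(-\partial)^\alpha\big(a_{k,\alpha}\,p_{\boldsymbol x}\big),\qquad \boldsymbol r=\boldsymbol\psi-\boldsymbol x.\tag{4}$$

The *excess MSE* of $L$ is

$$\mathcal E(L)=\frac1N\,\mathbb E\big\|\mathbb E\{\boldsymbol r\mid\boldsymbol y\}\big\|^2\in[0,\infty].$$

*Lemma 2.1:* Suppose that $\mathcal E(L)<\infty$. Every minimizing sequence for $\mathbb E\{L(\boldsymbol f)\}$ among smooth compactly supported denoisers converges in mean square to $\mathbb E\{\boldsymbol\psi\mid\boldsymbol y\}$. The MSE of this limit is the minimum MSE plus $\mathcal E(L)$. Moreover, for every $L$,

$$\mathcal E(L)\le N^{-1}\mathbb E\|\boldsymbol r\|^2,\tag{5}$$

with equality when the prior is a point mass.

*Proof:* By integration by parts, the expected cross term is $\mathbb E\{\psi_kf_k\}$. Up to a constant, $N\,\mathbb E\{L(\boldsymbol f)\}$ is therefore $\mathbb E\|\boldsymbol f-\mathbb E\{\boldsymbol\psi\mid\boldsymbol y\}\|^2$. Smooth compactly supported functions are dense in $L^2$, which gives the first claim. The second follows because $\boldsymbol x-\mathbb E\{\boldsymbol x\mid\boldsymbol y\}$ is orthogonal to functions of $\boldsymbol y$. Jensen's inequality gives (5). ∎

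Training with $L$ thus amounts to supervised training with the label $\boldsymbol\psi$ in place of $\boldsymbol x$.

### C. The Taylor-Expanded PG-URE

For one pixel, the cross term of the exact PG-URE is $yf(y-1)-s^2f'(y-1)$. Fix $d\ge1$ and let $T_df=\sum_{i=0}^d(-1)^if^{(i)}/i!$. We denote by $L_d$ the pixelwise estimator with cross term $y\,T_df-s^2(T_df)'$. It has order $d+1$. The case $d=1$ is [1, Eq. (9)]:

$$L_1(\boldsymbol f)=\frac1N\sum_k\Big((f_k-y_k)^2+2(y_k+s^2)\,\partial_kf_k-2s^2\partial_k^2f_k-y_k-s^2\Big).\tag{6}$$

Introduce the operator

$$(D_dq)(y)=\sum_{i=0}^d\frac{q^{(i)}(y-1)}{i!}-q(y).$$

By (2), the expected cross term of $L_d$ is $x\int p_x(y-1)\,T_df(y)\,dy$. Its residual is therefore

$$r=x\,\frac{D_dp_x(y)}{p_x(y)}=\mathbb E_{x,y}\{z\,Q_d(b)\}-x,\qquad Q_d=\sum_{i=0}^d\frac{\varphi^{(i)}}{i!\,\varphi}.\tag{7}$$

## III. WHEN IS THE TAYLOR EXPANSION SAFE?

### A. Excess MSE of the Expanded Estimator

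The fractional part of $y_k$ equals that of $b_k$. It is thus independent of $\boldsymbol x$, and by Poisson summation its density is

$$\vartheta(y)=1+2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\cos(2\pi ly).\tag{8}$$

Define

$$I_d(s)=\int_0^1\frac{(D_d\vartheta)^2}{\vartheta},\qquad c_d=\sum_{n=1}^d\frac{(2\pi\mathrm i)^n}{n!}.$$

In particular, $I_1=\int_0^1\vartheta'^2/\vartheta$ is the Fisher information of the wrapped Gaussian.

The first Fourier coefficient of $D_d\vartheta$ is $c_de^{-2\pi^2s^2}$, and $c_d\neq0$ because $\pi$ is transcendental. The Cauchy–Schwarz inequality and (8) give

$$I_d(s)\ge|c_d|^2e^{-4\pi^2s^2},\qquad I_d(s)\sim2|c_d|^2e^{-4\pi^2s^2}\quad(s\to\infty).\tag{9}$$

*Theorem 3.1:* Let $d\ge1$.

(a) For every $N$, every $s>0$ and every prior,

$$\mathcal E(L_d)\ge\mu^2I_d(s).\tag{10}$$

(b) For each $s_0>0$, there are constants $C$ and $\lambda_0$, depending only on $d$ and $s_0$, such that

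$$\Big|\sqrt{\mathcal E(L_d)}-\Lambda\sqrt{I_d(s)}\Big|\le C\big(\lambda^{1/4}+\lambda^{3/4}e^{-2\pi^2s^2}\big)\tag{11}$$

for all $N$, all $s\ge s_0$, all $\lambda\ge\lambda_0$ and all priors on $[0,\lambda]^N$.

*Proof of (a):* Let $g=D_d\vartheta/\vartheta$. This function is periodic, and $\mathbb E\{g(y_k)^2\}=I_d$. The sum of the integer translates of $p_x$ is $\vartheta$, so (7) gives

$$\mathbb E_x\{r\,g(y)\}=x\int_{\mathbb R}g\,D_dp_x=x\int_0^1g\,D_d\vartheta=x\,I_d.$$

The inner product of $\mathbb E\{r_k\mid\boldsymbol y\}$ with $g(y_k)$ is therefore $\mathbb E\{x_k\}I_d$. By the Cauchy–Schwarz inequality, its squared norm is at least $\mathbb E\{x_k\}^2I_d$. Averaging over $k$ proves (10). ∎

Part (b) is proved in Appendix A. The proof also shows the form of the error: at high counts, the learned denoiser is close to the posterior mean plus the ripple $x_k\,g(y_k)$.

### B. The Threshold

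*Corollary 3.2:* Fix $d\ge1$ and $c>0$. Let $\lambda\to\infty$, with priors on $[0,\lambda]^N$ satisfying $\mu\ge c\lambda$. Both $N$ and $s$ may vary. Set $t=4\pi^2s^2-\log\lambda$. Then

$$\frac{\mathcal E(L_d)}{\mu+s^2}\longrightarrow\begin{cases}0&\text{if }t\to+\infty,\\ \infty&\text{if }t\to-\infty.\end{cases}$$

If $t$ stays bounded, the ratio equals $2|c_d|^2e^{-t}\Lambda^2/(\lambda\mu)+o(1)$.

*Proof:* If $t\to+\infty$, then (9) and (11) give $\sqrt{\mathcal E(L_d)}=O(\sqrt\lambda\,e^{-t/2}+\lambda^{1/4})$. In the other two cases, $s^2=O(\log\lambda)=o(\mu)$. We then use (9) with (10) if $t\to-\infty$, and with (11) if $t$ is bounded. ∎

No fixed degree of expansion moves the threshold. Going from $d=1$ to $d=2$ even multiplies $|c_d|^2$ by $1+\pi^2$.

The second derivative in (6) is sometimes omitted. This changes the label by $s^2p_x''/p_x=\mathbb E_{x,y}\{b^2/s^2-1\}$, whose norm is at most $\sqrt2$. The corollary therefore holds for that variant too, with $d=1$.

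The lower bound is not only asymptotic. Testing $\vartheta'/\vartheta$ against $\sin 2\pi y$, whose mean square is at most $1/2$, gives

$$\mathcal E(L_1)\ge8\pi^2\mu^2e^{-4\pi^2s^2}.\tag{12}$$

| Read noise $s$ | $10^{-1/2}$ | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|
| Mean count $\mu$ | 1 | 8 | 250 | 19 000 |

Fig. 2. Mean counts from which (12) shows that the learned denoiser is worse than the noisy input, for every prior.

The first column of Fig. 2 is the "mostly Poisson" setting of [1], where a mid-gray image has $\mu=5$. The excess there is more than seven times the noise variance. This does not contradict the one-parameter experiments of [1], but their conclusion does not carry over to unconstrained training. On the other hand, $I_1(1)<10^{-15}$, so the ripple matters in practice only for read noise below one photon.

### C. Effect on a Classical Filter

At small read noise, a standard filter can already exploit the bias. Consider non-local means [15] with one-pixel patches and a Gaussian kernel $K_\rho$ of standard deviation $\rho$. On a flat image of intensity $\lambda$, replacing its sums over pixels by expectations gives the large-image form

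$$f_\rho(y)=\frac{\int u\,K_\rho(y-u)\,p_\lambda(u)\,du}{\int K_\rho(y-u)\,p_\lambda(u)\,du}.$$

The limit $f_\infty\equiv\lambda$ has zero MSE and zero expected loss.

*Proposition 3.3:* Fix $s$ below a suitable absolute constant. As $\lambda\to\infty$, the MSE of $f_{2s}$ is $\lambda+O(\sqrt\lambda)$, while $\mathbb E\{L_1(f_{2s})\}\le-\lambda/2$ for all large $\lambda$.

The criterion thus prefers a filter that removes almost no noise to one that removes all of it.

*Proof:* Use tildes for the model with Gaussian variance $5s^2$. Then $f=f_{2s}=y+4s^2\tilde p_\lambda'/\tilde p_\lambda$, so

$$f-y=\tfrac45\,\tilde{\mathbb E}_{\lambda,y}\{z-y\},\qquad f'=\tfrac15+\tfrac4{25s^2}\widetilde{\mathrm{Var}}_{\lambda,y}\{z\},$$

and $f''$ is a constant multiple of the third conditional cumulant of $z$. Since $p_\lambda\le\sqrt5\,\tilde p_\lambda$, Jensen's inequality bounds the second moments of $f-y$, $f'$ and $f''$ uniformly in $\lambda$. This gives the stated MSE, and (6) gives

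$$\mathbb E\{L_1(f)\}=\lambda\big(2\,\mathbb E\{f'\}-1\big)+O(\sqrt\lambda).$$

The conditional variance of $z$ is at most the conditional squared error of rounding $y$. With $G$ standard normal,

$$\mathbb E\{f'\}\le\tfrac15+\tfrac{4\sqrt5}{25s^2}\,\mathbb E\{\mathrm{round}(\sqrt5\,sG)^2\}.$$

The right-hand side tends to $1/5<1/4$ as $s\to0$. ∎

## IV. OPTIMAL LOCAL ESTIMATORS

### A. A Corrected First-Order Estimator

The failure can be removed by changing the coefficients. By (2), the labels of pixelwise first-order estimators are the affine functions of $\mathbb E_{x,y}\{z\}$, with coefficients depending on $y$. We choose the one that is tangent to $x$ at a reference intensity close to $y$.

Let $u$ be a smooth function with $u(y)=y$ for $y\ge1$, and $\max(y,\frac12)\le u(y)\le1$ for $y\le1$. Let $m(y)$ and $v(y)$ be the mean and variance of $\pi_{u(y),y}$. Set

$$w=\frac{s^2u}{v},\qquad a=u+\frac uv\,(y-m),$$

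and define

$$L_\star(\boldsymbol f)=\frac1N\sum_k\Big(f_k^2-2(a-w')(y_k)\,f_k+2w(y_k)\,\partial_kf_k+y_k^2-y_k-s^2\Big).\tag{13}$$

The scalar functions $w$ and $a-w'$ can be tabulated once for a given sensor. The derivative term can be estimated by [1, Eq. (14)], so a Monte Carlo evaluation of (13) takes two denoiser calls.

*Theorem 4.1:* For every $s>0$, there is a finite $K(s)$ such that $\mathcal E(L_\star)\le K(s)$ for all $N$ and all priors. If every $x_k\ge1$ almost surely, then

$$\mathcal E(L_\star)\le\frac1N\sum_k\mathbb E\Big\{3\Big(1+\frac{s^2}{x_k}\Big)^2+\frac1{x_k}\Big\}.\tag{14}$$

In particular, $\mathcal E(L_\star)\le13$ when all intensities are at least $\max(1,s^2)$, however small the read noise. The proof is in Appendix C.

### B. Minimax Excess at Every Order

Let $\gamma_y$ be the discrete Gaussian law that gives mass $\varphi(t)/\vartheta(y)$ to each $t\in\mathbb Z-y$. Let $H_{j+1,y}$ be its monic orthogonal polynomial of degree $j+1$. Define

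$$h_j(y)=\int H_{j+1,y}(t+1)\,d\gamma_y(t),\qquad C_j(s)=\frac1{(j+1)!}\int_0^1h_j(y)^2\,\vartheta(y)\,dy.\tag{15}$$

*Theorem 4.2:* Fix $s>0$ and $j\ge1$. As $\lambda\to\infty$, uniformly in $N$,

$$\inf_{L\text{ of order }j}\ \ \sup_{\text{priors on }[\lambda,2\lambda]^N}\mathcal E(L)=\big(C_j(s)+o(1)\big)\,\lambda^{1-j}.\tag{16}$$

One pixelwise estimator, independent of $\lambda$ and $N$, attains this asymptotic value. Moreover, $C_j(s)>0$ for every $j$, and $\frac12\le C_1(s)\le1$.

The proof, which constructs the estimator, is in Appendix B. The lower bound allows mixed derivatives and coefficients that depend on the whole image. It implies that no local estimator of finite order is unbiased for all images and all smooth compactly supported denoisers.

At fixed $s$, the worst-case excess of (6) is of order $\lambda^2$. The best estimator built from the same derivatives has an excess of order $1/\lambda$.

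### C. Cost of the Correction

Let $v_\infty(y)$ be the variance of $\gamma_y$. At high counts, (13) multiplies the usual derivative weight $y$ by the periodic factor $s^2/v_\infty(y)$. At integer $y$, this factor is about $7.5$ for $s=10^{-1/2}$, and it grows like $\frac12s^2e^{1/(2s^2)}$ as $s\to0$. Large weights amplify Monte Carlo noise, but they cannot be avoided at this order.

*Proposition 4.3:* Fix $s>0$. Suppose that a pixelwise first-order estimator with derivative term $2w(y_k)\,\partial_kf_k$ satisfies $\mathbb E_x\{r^2\}=o(x)$ as $x\to\infty$. Then

$$\frac1\lambda\int_\lambda^{2\lambda}\Big(\frac{w(y)}y-\frac{s^2}{v_\infty(y)}\Big)^2dy\longrightarrow0\qquad(\lambda\to\infty).$$

The proof is in Appendix B-E.

## V. CONCLUSION

For unconstrained training on bright images, the accuracy of the Taylor-expanded PG-URE is governed by the threshold $s^2=\log\lambda/(4\pi^2)$. Below it, the learned denoiser is worse than no denoising, although the normalized noise converges in law to a Gaussian. A change of coefficients removes this failure, and Theorem 4.2 gives the best high-count accuracy available at each differential order.

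Two questions remain open: how much of the bias a given network and optimizer actually learn, and how to balance the correction against its variance on a finite training set.

## APPENDIX A
## PROOF OF THEOREM 3.1(b)

Put $\ell=\log\lambda$, $\eta=e^{-2\pi^2s^2}$ and $g=D_d\vartheta/\vartheta$. Constants depend only on $d$ and $s_0$, and $\tilde O$ also hides a power of $\ell$. For $s\ge s_0$, the density $\vartheta$ is bounded below. By (8), $\vartheta-1$ and its first $d+1$ derivatives are $O(\eta)$, and so is $g$.

### A. One Pixel

Suppose that $s_0\le s\le\ell$. We claim that, for $0\le x\le\lambda$,

$$\|r-xg\|_{L^2(p_x)}\le C\lambda^{1/4}(1+\eta\sqrt\lambda).\tag{17}$$

The variable $Q_d(b)$ is independent of $z$ and has bounded fourth moment. By (7) and Jensen's inequality, $\|r\|_{L^4(p_x)}=O(1+x)$. This proves (17) for $x\le\lambda^{1/4}$, so we assume $x>\lambda^{1/4}$.

The event $|y-x|>\ell\sqrt x$ has probability $O(e^{-c\ell^2})$, by the Poisson and Gaussian tail bounds. By the fourth-moment bound, it contributes $O(1)$ to (17).

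Fix $y$ outside this event and let $\tau=\log(x/y)=\tilde O(x^{-1/2})$. For $|n-y|\le\ell^3$,

$$\frac{P_x(n+1)}{P_x(n)}=\frac x{n+1}=e^\tau\big(1+\tilde O(1/x)\big).$$

Multiplying these ratios gives, in the same range,

$$P_x(n)=A\big(1+\tau(n-y)+\tilde O(1/x)\big),\qquad A=P_x(\lfloor y\rfloor)\,e^{\tau(y-\lfloor y\rfloor)}.$$

By Stirling's formula, $A\ge e^{-C\ell^2}$.

Let $t\in\{y-1,y\}$ and $i\le d$. The sum $\sum_n|\varphi^{(i)}(t-n)|$ is $O(1)$. Its terms with $|n-y|>\ell^3$ total $O(e^{-c\ell^4})$, even after multiplication by $1+|n-y|$. This is negligible compared with $A/x$. Hence

$$p_x^{(i)}(t)=A\big(q^{(i)}(t)+\tilde O(1/x)\big),$$

where

$$q(t)=\sum_{n\in\mathbb Z}\big(1+\tau(n-y)\big)\varphi(t-n)=\vartheta(t)+\tau\big((t-y)\vartheta(t)+s^2\vartheta'(t)\big).$$

The operator $D_d$ annihilates affine functions. When applying it, we may therefore replace $(t-y)\vartheta$ by $(t-y)(\vartheta-1)$. This yields

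$$D_dq(y)=D_d\vartheta(y)+\tilde O(\eta x^{-1/2}),\qquad q(y)=\vartheta(y)+\tilde O(\eta x^{-1/2}).$$

Substituting in (7) gives $r=xg(y)+\tilde O(1+\eta\sqrt x)$, which proves (17).

### B. Arbitrary Priors

Still assuming $s\le\ell$, write

$$\mathbb E\{r_k\mid\boldsymbol y\}-x_kg(y_k)=\mathbb E\{r_k-x_kg(y_k)\mid\boldsymbol y\}+\big(\mathbb E\{x_k\mid\boldsymbol y\}-x_k\big)g(y_k).$$

The norm of the first term is bounded by (17). The norm of the second is $O(\eta\sqrt{\lambda+s^2})$, because the posterior mean is at least as accurate as $y_k$. By independence, $\mathbb E\{x_k^2g(y_k)^2\}=\mathbb E\{x_k^2\}I_d$. The triangle inequality gives (11).

Now let $s>\ell$. The observation can be produced by adding independent Gaussian noise to an observation with read noise $\ell$. Since $D_d$ commutes with convolution, (7) shows that the new residual is a conditional expectation of the old one. Its norm is therefore $O(\lambda^{1/4})$, by (17) at read noise $\ell$. Also $\Lambda\sqrt{I_d(s)}=O(1)$, so (11) follows from (5). ∎

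## APPENDIX B
## PROOFS OF THEOREM 4.2 AND PROPOSITION 4.3

Here $s$ and $j$ are fixed. The function $\varphi^{(i)}/\varphi$ is a polynomial of degree exactly $i$. For fixed $y$, the span of the functions $x\mapsto p_x^{(i)}(y)/p_x(y)$, $i\le j$, therefore consists of the functions

$$x\longmapsto\mathbb E_{x,y}\{U(z-y)\},\qquad \deg U\le j.\tag{18}$$

Conversely, suppose that $U$ depends smoothly on $y$. Then (18) equals $\sum_i g_i(y)\,p_x^{(i)}/p_x$ with smooth $g_i$. It is the label of the pixelwise estimator with cross term $\sum_i(-1)^i(g_if)^{(i)}$.

### A. The Conditional Law at High Counts

For $y\ge1$, let $\nu_y$ be the law of $z-y$ under $\pi_{y,y}$. Its mass at $t\in\mathbb Z-y$ is proportional to $\varphi(t)R_y(t)$, where

$$R_y(t)=P_y(y+t)/P_y(\lfloor y\rfloor),$$

with $R_y(t)=0$ if $y+t<0$. Since $\lfloor y\rfloor$ is a mode of $P_y$, we have $R_y\le1$. Also $R_y\to1$ uniformly for bounded $t$ as $y\to\infty$.

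By domination, each integral $\int t^ie^{\tau t}d\nu_y$ is bounded for $y\ge1$ and $|\tau|\le1$. Its difference from the same integral under $\gamma_y$ tends to zero, uniformly in $\tau$.

The moments of $\gamma_y$ are continuous and periodic in $y$, and its support is infinite. Its moment matrices of any fixed size are thus uniformly positive definite. By the above convergence and continuity in $y$, the same holds for $\nu_y$ on $y\ge1$.

We use the variables

$$\tau=\log(x/y),\qquad \xi=\sqrt y\,\tau.$$

The identity $P_x(n)=P_y(n)e^{\tau n+y-x}$ shows that (18) equals

$$G[U](\tau)=\frac{\int U(t)e^{\tau t}\,d\nu_y(t)}{\int e^{\tau t}\,d\nu_y(t)}.$$

The same identity and Stirling's formula give, uniformly for bounded $\xi$,

$$\sqrt y\,p_x(y)=\sqrt y\,P_y(\lfloor y\rfloor)\,e^{y(1+\tau-e^\tau)}\sum_t\varphi(t)R_y(t)e^{\tau t}=\vartheta(y)\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}+o(1).\tag{19}$$

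Consider the map from $U$ to the derivatives of $G[U]$ at zero of orders $0,\dots,j$. It is the moment matrix of $\nu_y$ followed by a bounded triangular matrix with unit diagonal. Its inverse is therefore uniformly bounded. Hence there are polynomials $U_0,\dots,U_j$ of degree at most $j$, with bounded coefficients that are smooth in $y$, such that

$$G[U_i](\tau)=\tau^i+O(|\tau|^{j+1}),\qquad|\tau|\le1.\tag{20}$$

There is also a polynomial $U_*$ of degree at most $j$, with bounded smooth coefficients, for which the functional

$$Q\longmapsto\int Q(t+1)\,d\nu_y-\int U_*Q\,d\nu_y$$

vanishes on all polynomials of degree at most $j$. Its value at $t^{j+1}$ equals its value at the monic orthogonal polynomial $\tilde H$ of degree $j+1$ for $\nu_y$. This value is

$$\tilde h(y)=\int\tilde H(t+1)\,d\nu_y=h_j(y)+o(1).$$

Applying the functional to $e^{\tau t}$ and dividing by $\int e^{\tau t}d\nu_y$ yields

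$$e^\tau-G[U_*](\tau)=\frac{\tilde h(y)}{(j+1)!}\tau^{j+1}+O(|\tau|^{j+2}),\qquad|\tau|\le1.\tag{21}$$

The remainders in (20) and (21) are uniform in $y\ge1$.

### B. Upper Bound

Write the monic Hermite polynomial as $\mathrm{He}_{j+1}(\xi)=\xi^{j+1}-\sum_{i\le j}e_i\xi^i$. For $y\ge2$, take

$$U=y\Big(U_*+\frac{\tilde h(y)}{(j+1)!}\sum_{i\le j}e_i\,y^{(i-j-1)/2}\,U_i\Big).$$

Cut it off smoothly so that it vanishes for $y\le3/2$. By (20) and (21), the corresponding label satisfies, for $y\ge2$ and $|\tau|\le1$,

$$x-\psi=y^{(1-j)/2}\Big(\frac{\tilde h(y)}{(j+1)!}\mathrm{He}_{j+1}(\xi)+O\big(y^{-1/2}(1+|\xi|)^{j+2}\big)\Big).\tag{22}$$

Let $x\to\infty$. Since $|U(t)|\le C|y|(1+|t|)^j$, Jensen's inequality gives $\mathbb E_x\{\psi^4\}=O(x^4)$. The event $|y-x|>x/2$ has exponentially small probability, so its contribution is negligible. On its complement, (22) applies, and $|\xi|\le C|y-x|/\sqrt x$ has bounded moments of all orders.

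The count $z$ is independent of $b$, and $y$ has the same fractional part as $b$. By the central limit theorem, $\xi$ and this fractional part converge jointly to independent variables, with the standard normal law and the density $\vartheta$. Under the standard normal law, $\mathrm{He}_{j+1}$ has mean square $(j+1)!$. Hence

$$x^{j-1}\,\mathbb E_x\{r^2\}\longrightarrow C_j(s).$$

Together with (5), this proves the upper bound in (16).

### C. Lower Bound

Fix $B>0$. For large $y$, let

$$W(y)=\inf_{\deg U\le j}\int_{|\xi|\le B}\big(x-G[U](\tau)\big)^2\,p_x(y)\,dx.$$

On $|\xi|\le B$, the following hold uniformly as $y\to\infty$:

- by (20), the basis functions $y^{i/2}G[U_i](\xi/\sqrt y)$ tend to $\xi^i$;
- by (21), $y^{(j-1)/2}\big(x-yG[U_*]\big)=h_j(y)\,\xi^{j+1}/(j+1)!+o(1)$;
- by (19), $p_x(y)\,dx$ is $\vartheta(y)(1+o(1))$ times the standard normal measure in $\xi$.

A squared distance to a span is a ratio of Gram determinants, and the limiting basis is linearly independent. Therefore

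$$y^{j-1}W(y)=\frac{\vartheta(y)\,h_j(y)^2}{((j+1)!)^2}\,\delta_B+o(1).\tag{23}$$

Here $\delta_B$ is the squared distance from $\xi^{j+1}$ to the polynomials of lower degree, for the standard normal measure restricted to $[-B,B]$. It tends to $(j+1)!$ as $B\to\infty$.

Take any local estimator of order $j$, and let $J=[\lambda,(1+\epsilon)\lambda]$ with $0<\epsilon<1$. By Lemma 2.1, its worst-case excess is at least the average of $N^{-1}\mathbb E_{\boldsymbol x}\|\boldsymbol r\|^2$ over $\boldsymbol x\in J^N$.

Fix $k$, the image $\boldsymbol y$, and all $x_l$ with $l\ne k$. Since $p_{\boldsymbol x}$ is a product, (4) shows that $\psi_k$ has the form (18) as a function of $x_k$. Integrating first in $x_k$, the contribution of each pixel is at least

$$\frac1{\epsilon\lambda}\int_{J'}W(y)\,dy,$$

where $J'$ is the set of $y$ whose window $|\xi|\le B$ lies in $J$. This is a subinterval of $J$ of length $\epsilon\lambda-O(\sqrt\lambda)$. By (23) and periodicity, the last expression is at least

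$$\big((1+\epsilon)\lambda\big)^{1-j}\Big(C_j(s)\frac{\delta_B}{(j+1)!}-o(1)\Big).$$

The error term depends on neither $N$ nor the estimator. Letting $\lambda\to\infty$, then $B\to\infty$ and $\epsilon\to0$, proves (16).

### D. The Constants

Write $H=H_{j+1,y}$. Shifting the summation index in (15) gives

$$h_j(y)=\int H(t)\,e^{(t-1/2)/s^2}\,d\gamma_y(t).$$

Subtract from the exponential its interpolating polynomial at the $j+1$ real simple zeros of $H$. By orthogonality, the integral is unchanged. The difference is $H(t)$ times a positive function, because the derivative of order $j+1$ of the exponential is positive. Thus $h_j>0$ and $C_j>0$.

For $j=1$, direct computation gives $h_1=1-\kappa_3/v_\infty$, where $\kappa_3(y)$ is the third cumulant of $\gamma_y$. The ratio $\kappa_3/v_\infty$ is odd in $y$ and $\vartheta$ is even, so

$$C_1(s)=\frac12+\frac12\int_0^1\Big(\frac{\kappa_3}{v_\infty}\Big)^2\vartheta.$$

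Inequality (24) below, applied to $\nu_{y+n}$ as the integer $n$ tends to infinity, gives $|\kappa_3|\le v_\infty$. Hence $\frac12\le C_1\le1$. This completes the proof of Theorem 4.2. ∎

### E. Proof of Proposition 4.3

The label is $w\,p_x'/p_x$ plus a function of $y$. Take $j=1$, let $v(y)$ be the variance of $\nu_y$, and set $\beta=wv/(s^2y)$. By (2),

$$r/\sqrt y=c(y)+\beta(y)\sqrt y\,G[U_1](\tau)-\sqrt y\,(e^\tau-1)$$

for some function $c$. Both $\sqrt y\,G[U_1]$ and $\sqrt y\,(e^\tau-1)$ tend to $\xi$ uniformly on $|\xi|\le1$. Using (19) and minimizing over $c(y)$, we obtain a constant $c_0>0$ such that

$$\int_{|\xi|\le1}r^2p_x(y)\,dx\ge y\big(c_0(\beta(y)-1)^2-o(1)\big).$$

Integrate over $y\in[\lambda,2\lambda]$. The left-hand side is then at most $\int_{\lambda/2}^{4\lambda}\mathbb E_x\{r^2\}\,dx=o(\lambda^2)$. Thus the average of $(\beta-1)^2$ tends to zero. The claim follows because $v-v_\infty\to0$ and $v$ is bounded below. ∎

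## APPENDIX C
## PROOF OF THEOREM 4.1

We use a classical result that goes back to Laguerre (see [16], [17]): for $0<q<1$, the entire function

$$F(\omega)=\sum_{n\ge0}q^{n^2}\frac{\omega^n}{n!}$$

has only real negative zeros. It has order zero, so Hadamard's theorem gives $F(\omega)=\prod_i(1+\omega/\omega_i)$ with $\omega_i>0$.

Take $q=e^{-1/(2s^2)}$ and $\omega=xe^{y/s^2}$. The generating function of $\pi_{x,y}$ is $t\mapsto F(\omega t)/F(\omega)$. This law is therefore that of a sum of independent Bernoulli variables with parameters $\beta_i=\omega/(\omega+\omega_i)$. Its third cumulant is bounded by its variance:

$$\Big|\sum_i\beta_i(1-\beta_i)(1-2\beta_i)\Big|\le\sum_i\beta_i(1-\beta_i).\tag{24}$$

We integrate this inequality as in the self-concordance argument of [18]. Fix $y$ and let $M(\tau)$ be the mean of $\pi_{ue^\tau,y}$. Then $M'$ is the variance and $M''$ is the third cumulant, so $|M''|\le M'$. Since $M(0)=m$ and $M'(0)=v$, we have $ve^{-|\tau|}\le M'(\tau)\le ve^{|\tau|}$. For either sign of $\tau$, it follows that

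$$v(1-e^{-\tau})\le M(\tau)-m\le v(e^\tau-1).$$

By (2), the label of $L_\star$ is

$$\psi=a+w\,\frac{p_x'}{p_x}=u+\frac uv\big(\mathbb E_{x,y}\{z\}-m\big).$$

Taking $e^\tau=x/u$ gives the pointwise bound

$$0\le x-\psi\le\frac{(x-u)^2}{x}\qquad(x>0).\tag{25}$$

For $x\ge1$, the choice of $u$ ensures that $|x-u(y)|\le|x-y|$. Since $\mathbb E_x\{(y-x)^4\}=3(x+s^2)^2+x$, (5) and (25) prove (14).

It remains to bound $\mathbb E_x\{r^2\}$ for $0\le x\le1$. In that range, $u-um/v\le\psi\le1$. The function $m/v$ is continuous, and we control it at both ends:

- As $y\to-\infty$, we have $m\to0$. All the Bernoulli parameters are then at most $1/2$, so $m/v\le2$.
- As $y\to+\infty$, Appendix B-A gives $m/v=O(y)$.

Hence $|\psi|\le C(s)(1+y^2)$, and $\mathbb E_x\{r^2\}$ is bounded on $[0,1]$. Together with the bound for $x\ge1$ and (5), this gives $K(s)$. ∎

## REFERENCES

[1] Y. Le Montagner, E. D. Angelini, and J.-C. Olivo-Marin, "An unbiased risk estimator for image denoising in the presence of mixed Poisson–Gaussian noise," *IEEE Trans. Image Process.*, vol. 23, no. 3, pp. 1255–1268, 2014.

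[2] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, no. 6, pp. 1135–1151, 1981.

[3] S. Ramani, T. Blu, and M. Unser, "Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms," *IEEE Trans. Image Process.*, vol. 17, no. 9, pp. 1540–1554, 2008.

[4] F. Luisier, T. Blu, and M. Unser, "Image denoising in mixed Poisson–Gaussian noise," *IEEE Trans. Image Process.*, vol. 20, no. 3, pp. 696–708, 2011.

[5] S. Soltanayev and S. Y. Chun, "Training deep learning based denoisers without ground truth data," arXiv:1803.01314, 2018.

[6] J. Tachella, M. Davies, and L. Jacques, "UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate," in *Proc. ICLR*, 2025.

[7] O. Vaheb, S. Fabbro, and S. Draper, "AstroSURE: Learning to remove noise from astronomical images without ground truth data," arXiv:2604.16793, 2026.

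[8] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[9] B. Monroy, J. Bacca, and J. Tachella, "Generalized Recorrupted-to-Recorrupted: Self-supervised learning beyond Gaussian noise," arXiv:2412.04648, 2024.

[10] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques," arXiv:2212.01943, 2022.

[11] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, vol. 23, no. 2, pp. 374–420, 2011.

[12] K. Kim and J. C. Ye, "Noise2Score: Tweedie's approach to self-supervised image denoising without clean images," in *Proc. NeurIPS*, 2021.

[13] D. A. Starkey and E. R. Fossum, "Determining conversion gain and read noise using a photon-counting histogram method for deep sub-electron read noise image sensors," *IEEE J. Electron Devices Soc.*, vol. 4, no. 3, pp. 129–135, 2016.

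[14] B. Widrow, I. Kollár, and M.-C. Liu, "Statistical theory of quantization," *IEEE Trans. Instrum. Meas.*, vol. 45, no. 2, pp. 353–361, 1996.

[15] A. Buades, B. Coll, and J.-M. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, vol. 4, no. 2, pp. 490–530, 2005.

[16] G. Pólya and I. Schur, "Über zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen," *J. Reine Angew. Math.*, vol. 144, pp. 89–113, 1914.

[17] C. Zhang, "An asymptotic formula for the zeros of the deformed exponential function," *J. Math. Anal. Appl.*, vol. 441, no. 2, pp. 565–573, 2016.

[18] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, vol. 4, pp. 384–414, 2010.
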